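\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\theenumi}{\roman{enumi}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sum}{\sideset{}{'}\sum}

\title{Hysteresis in Arithmetically Simple Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arithmetically simple Adam replaces the denominator $\sqrt{v_j+\epsilon}$ of Adam by any power of two within a factor $2$ of it. We show that convergence depends on which power is taken. The two known rounding rules get stuck on a least-squares problem with two samples, however close the second-moment parameter $\theta$ is to $1$. The lazy rule, which keeps the old power as long as it is allowed, removes the error floor that Adam itself has. With a fixed $\theta$, it finds stationary points of a smooth nonconvex sum of $n$ functions at the rate $O(T^{-2/3})$, for every sequence of shuffles, if $n(1-\theta)\le 1/2$. For the cyclic order, $\theta^n\ge 1/4$ is enough, and no rounding rule improves the constant $1/4$.
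\end{abstract}

\section{Introduction}

Stochastic gradient methods minimize an average $F=\frac1n\sum_{k=1}^n f_k$ by reading one gradient $g_j=\nabla f_{\xi_j}(x_j)$ in each step. In practice the indices $\xi_j$ come in epochs, and each epoch is a permutation of $1,\ldots,n$. Adam~\cite{KB} uses the coordinatewise iteration $m_j=\beta m_{j-1}+(1-\beta)g_j$, $v_j=\theta v_{j-1}+(1-\theta)g_j^2$, $x_{j+1}=x_j-\eta_jm_j/u_j$, where $u_j=\sqrt{v_j+\epsilon}$.

A large gradient enlarges its own denominator and so receives too little weight. For this reason Adam with a fixed $\theta$ can fail to converge~\cite{RKK,HM}. The guarantees for shuffled Adam, due to Zhang et al.~\cite{Z22,Z26} and Wang et al.~\cite{W24}, have the form $\tilde O(T^{-1/2})$ plus an error floor. The floor shrinks as $\theta\to1$, but it does not shrink with the number of steps $T$. Variants avoid it by taking a running maximum (AMSGrad~\cite{RKK}), by using the previous second moment (ADOPT~\cite{ADOPT}), or by refreshing the denominator at geometrically spaced times (Anon~\cite{Anon}). Their denominators can be arbitrarily far from $u_j$. The nonconvex guarantees in~\cite{ADOPT,Anon} also assume conditionally unbiased gradients, which excludes shuffling.

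Denominators have been changed for hardware reasons as well. A shift-based AdaMax appears in~\cite{BNN}. Following Fu~\cite{Fu}, Fu, Gu, Nunez and Vazquez~\cite{FGNV} define Arithmetically-Simple-Adam, whose denominator is a power of two in $[u_j/2,2u_j]$. They give two rounding rules, $S_F$ and $S_C$, and report experiments with $S_F$. Their convergence theorem is for a static method with a constant denominator. Work on quantized optimizer states~\cite{TLZ,Li} treats rounding as an error that should be kept small.

The interval $[u_j/2,2u_j]$ always contains at least two powers of two, so the definition in~\cite{FGNV} leaves a choice in every step. We ask whether this choice matters, and whether some choice is better than not rounding at all. Both answers are yes. Let Lazy-Adam be the method that changes its denominator only when the definition forces it to. We prove the following for $\beta^2<\theta$.

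\begin{itemize}
\item Lazy-Adam has no error floor on shuffled sums if $n(1-\theta)\le1/2$. Under affine variance, $\min_{j\le T}\Vert\nabla F(x_j)\Vert^2=O(T^{-2/3})$ for every sequence of permutations. This is the known rate of shuffled SGD~\cite{Ng,MKR}. With decreasing steps, $\nabla F(x_j)\to0$. The gradients need not be bounded (Theorem~\ref{main-thm} and Corollary~\ref{main-cor}).
\item With independent sampling, a memory $1/(1-\theta)=O(n\log(nT))$ gives the rate $\tilde O(T^{-1/2})$ (Corollary~\ref{iid-cor}). The standard tuning of Adam for this rate has memory $T$~\cite{Def}.
\item The rules $S_F$ and $S_C$ have an error floor that does not shrink even as $\theta\to1$, for the cyclic order and for random reshuffling (Theorem~\ref{wall-thm}).
\item For the cyclic order, Lazy-Adam converges if $\theta^n\ge1/4$. If $\theta^n$ is a constant below $1/4$ and $n$ is large, then every rounding rule fails on one least-squares problem (Theorem~\ref{sharp-thm}).
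\end{itemize}

Hysteresis is a classical remedy for chattering, and Lee, Park and Jeon~\cite{LPJ} used it to quantize weights. Bounding the bias of an adaptive method by the variation of its effective steps, along an auxiliary sequence, is a technique of Chen et al.~\cite{Chen} that is also used in~\cite{Anon}. The new step here is that a lazy denominator cannot change twice unless the iterate travels a distance proportional to that denominator. We charge the variation to the length of the path, and the length of the path to the decrease of $F$.

\section{Preliminaries}

The Euclidean norm on $\mathbb{R}^d$ is $\Vert\cdot\Vert$. Products, quotients, absolute values and inequalities of vectors are coordinatewise. A scalar added to a vector is added to every coordinate. Let $n\ge2$ and $F=\frac1n\sum_{k=1}^nf_k$. We always assume the following.
\begin{itemize}
\item $\Vert\nabla f_k(x)-\nabla f_k(y)\Vert\le L\Vert x-y\Vert$ for all $k,x,y$, where $L>0$.
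\item $F^*=\inf_xF(x)>-\infty$.
\end{itemize}
The next lemma is standard.

\begin{lemma}\label{smooth-lemma}
$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac L2\Vert y-x\Vert^2$ for all $x,y$.
\end{lemma}

\begin{definition}
An \emph{epoch} is a block of steps $en+1,\ldots,en+n$ with an integer $e\ge0$. The order $\xi_1,\xi_2,\ldots$ is \emph{shuffled} if every epoch uses each index once. The permutations may be chosen by an adversary. It is \emph{cyclic} if every epoch uses the order $1,\ldots,n$. It is a \emph{random reshuffling} if the permutations are independent and uniform.
\end{definition}

\begin{definition}\label{variance-def}
$F$ has \emph{affine variance} if there are $\sigma_0,\sigma_1\ge0$ with $\frac1n\sum_k\Vert\nabla f_k(x)-\nabla F(x)\Vert^2\le\sigma_0^2+\sigma_1^2\Vert\nabla F(x)\Vert^2$ for all $x$.
\end{definition}

For $\epsilon>0$, define the gradient scale $r(x)\in\mathbb{R}^d$ and the stationarity measure $\Phi(x)$ by
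\[
r_i(x)=\Big(\epsilon+\frac1n\sum_{k=1}^n(\partial_if_k(x))^2\Big)^{1/2},\qquad
\Phi(x)=\sum_{i=1}^d\frac{(\partial_iF(x))^2}{r_i(x)}.
\]
Then $|\nabla F(x)|\le r(x)$. By the triangle inequality, each $r_i$ is $L$-Lipschitz. For the start point $x_1$, let
\[
\Delta=F(x_1)-F^*,\qquad R=\Big(\epsilon+\frac1n\sum_k\Vert\nabla f_k(x_1)\Vert^2\Big)^{1/2}.
\]

\section{Algorithms}

The algorithms in Table~\ref{alg-table} have the following inputs. These ranges are assumed in the whole paper.
\begin{itemize}
\item $\beta\in[0,1)$ and $\theta\in(\beta^2,1)$ are the decay rates of the two moments,
\item $\epsilon>0$ is the offset,
\item $\eta_j=\eta j^{-\alpha}$ are the step sizes, with $\eta>0$ and $\alpha\in[0,1]$,
\item $x_1\in\mathbb{R}^d$ is the start point.
\end{itemize}
As in~\cite{FGNV}, there is no bias correction. For $2^p\le y<2^{p+1}$ with an integer $p$, the two rules of~\cite{FGNV} are $S_F(y)=2^{\lfloor(p+1)/2\rfloor}$ and $S_C(y)=2^{\lceil(p+1)/2\rceil}$.

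\begin{table}[htbp]
\centering
\caption{Two ways to round. Step 6 is done separately in each coordinate.}
\label{alg-table}
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Step}&\textbf{Rounded-Adam} ($S=S_F$ or $S_C$)&\textbf{Lazy-Adam}\\
\midrule
1.&$m_0=v_0=0$&$m_0=v_0=0$, $s_0=S_F(\epsilon)$\\
2.&\textbf{For} $j=1,2,\ldots$&\textbf{For} $j=1,2,\ldots$\\
3.&\quad$g_j=\nabla f_{\xi_j}(x_j)$&\quad$g_j=\nabla f_{\xi_j}(x_j)$\\
4.&\quad$m_j=\beta m_{j-1}+(1-\beta)g_j$&\quad$m_j=\beta m_{j-1}+(1-\beta)g_j$\\
5.&\quad$v_j=\theta v_{j-1}+(1-\theta)g_j^2$&\quad$v_j=\theta v_{j-1}+(1-\theta)g_j^2$\\
6.&\quad$s_j=S(v_j+\epsilon)$&\quad$s_j=s_{j-1}$\\
&&\quad while $v_j+\epsilon>4s_j^2$, double $s_j$\\
&&\quad while $v_j+\epsilon<s_j^2/4$, halve $s_j$\\
7.&\quad$x_{j+1}=x_j-\eta_jm_j/s_j$&\quad$x_{j+1}=x_j-\eta_jm_j/s_j$\\
\bottomrule
\end{tabularx}
\end{table}

\begin{definition}
Let $u_j=\sqrt{v_j+\epsilon}$. A rule for Step 6 is \emph{admissible} if the coordinates of $s_j$ are powers of two and $u_j/2\le s_j\le2u_j$. The rule may use any information. A coordinate $i$ \emph{switches} at step $j$ if $s_{j,i}\ne s_{j-1,i}$.
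\end{definition}

The rules $S_F$ and $S_C$ are admissible. Lazy-Adam stores one more exponent per coordinate, and its Step 6 uses only comparisons and shifts.

\begin{proposition}\label{lazy-prop}
The lazy rule is admissible. If a coordinate switches at step $j$, then in this coordinate $u_j\notin[s_{j-1}/2,2s_{j-1}]$, and $s_j$ lies between $u_{j-1}$ and $u_j$.
\end{proposition}

\begin{proof}
We use induction, starting from $u_0/2\le s_0\le2u_0$. No loop runs exactly when $u_j\in[s_{j-1}/2,2s_{j-1}]$. If the first loop runs, it ends with $u_{j-1}\le2s_{j-1}\le s_j<u_j\le2s_j$, and the second loop does not run. If the second loop runs, it ends with $s_j/2\le u_j<s_j\le s_{j-1}/2\le u_{j-1}$.
\end{proof}

\section{Some Technical Lemmas}\label{lemma-sec}

The sample $k$ enters $v_j$ with total weight $c_{j,k}/n$, where
\[
c_{j,k}=n(1-\theta)\sum_{l\le j,\ \xi_l=k}\theta^{j-l}.
\]

\begin{definition}
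Fix $a,b$ with $a\le1\le b<2a$. Step $j$ is \emph{balanced} if $a^2\le c_{j,k}\le b^2$ for all $k$.
\end{definition}

We need the following inequality for convergence:
\begin{equation}\label{kappa-ineqn}
\kappa<4,\quad\text{where}\quad
\kappa=\begin{cases}\theta^{1-n}&\text{for the cyclic order,}\\
(1+\theta-\theta^n)\,\theta^{2-2n}&\text{for any other shuffled order.}\end{cases}
\end{equation}
For the cyclic order it holds if $\theta^n\ge1/4$. For every shuffled order it holds if $n(1-\theta)\le1/2$, because then $\theta^{n-1}\ge e^{-1/2}>0.6$ and $\kappa<1.4/0.36$.

\begin{lemma}\label{balance-lemma}
Assume that the order is shuffled and (\ref{kappa-ineqn}) holds. Then there are $a,b,j_0$, depending only on $n$ and $\theta$, such that every step $j\ge j_0$ is balanced.
\end{lemma}

\begin{proof}
Let $\ell_0<\ell_1<\cdots$ be the numbers $j-l$ with $l\le j$ and $\xi_l=k$. There are at least $\lfloor j/n\rfloor$ of them. In the cyclic order, $qn\le\ell_q\le qn+n-1$. In any shuffled order they come from consecutive epochs, so $\ell_q\le qn+2n-2$ for $q\ge0$, and $\ell_q\ge(q-1)n+1$ for $q\ge1$.

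Let $\rho=n(1-\theta)/(1-\theta^n)$, so that $\rho\theta^{n-1}\le1\le\rho$. Put $b^2=\rho$ in the cyclic case and $b^2=\rho(1+\theta-\theta^n)$ otherwise. Summing the geometric series gives
\[
\frac{b^2}{\kappa}\big(1-\theta^{n\lfloor j/n\rfloor}\big)\le c_{j,k}\le b^2,\qquad \frac{b^2}{\kappa}\le1\le b^2 .
\]
Choose $j_0$ so that the lower bound exceeds $b^2/4$ at $j=j_0$, and let $a^2$ be its value there.
\end{proof}

In this section and the next, $j_0\ge1$ is an integer. The letter $C$ denotes positive constants that may change from line to line. Each is bounded by a polynomial in
\[
n,\quad d,\quad j_0,\quad\frac1{1-\theta},\quad\frac1{1-\beta^2/\theta},\quad\frac1{2a-b},
\]
and depends on nothing else. Note that $1/(1-\beta)\le2/(1-\beta^2/\theta)$. We write
\[
\mu_j=\nabla F(x_j),\qquad h_j=L\eta_j,\qquad\omega_j=s_j+h_j,\qquad A=\eta R+L\eta^2 .
\]
We often use $h_j\le h_{j-1}\le2h_j$.

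\begin{lemma}\label{step-lemma}
For any order and any denominators $s_j\ge u_j/2$, we have $|m_j|\le Cs_j$ and $\Vert x_{j+1}-x_j\Vert\le C\eta_j$. For $1\le l\le j$, we have $\Vert x_j-x_l\Vert\le C\eta_j(1+j-l)^2$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
|m_j|\le\sum_{l\le j}\beta^{j-l}|g_l|\le\Big(\frac{1}{1-\beta^2/\theta}\Big)^{1/2}\Big(\frac{v_j}{1-\theta}\Big)^{1/2}\le Cs_j .
\]
This gives the first two claims. The last one follows from $\eta_l\le\eta_j\,j/l\le\eta_j(1+j-l)$.
\end{proof}

The rest of this section is about Lazy-Adam.

\begin{lemma}\label{track-lemma}
If step $j$ is balanced, then
\[
a\,r(x_j)-Ch_j\le u_j\le b\,r(x_j)+Ch_j,\qquad C^{-1}\omega_j\le r(x_j)+h_j\le C\omega_j .
\]
If step $j-1$ is also balanced, then $C^{-1}\le\omega_j/\omega_{j-1}\le C$.
\end{lemma}

\begin{proof}
Fix a coordinate $i$. The number $u_{j,i}$ is the norm of the vector with entries $\sqrt\epsilon$ and $((1-\theta)\theta^{j-l})^{1/2}\,\partial_if_{\xi_l}(x_l)$ for $l\le j$. Replace each $x_l$ by $x_j$. By Lemma~\ref{step-lemma}, the norm changes by at most
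\[
Ch_j\Big((1-\theta)\sum_{l\ge0}\theta^l(1+l)^4\Big)^{1/2}\le Ch_j .
\]
The new squared norm is $\epsilon+\frac1n\sum_kc_{j,k}(\partial_if_k(x_j))^2$, which lies between $a^2r_i(x_j)^2$ and $b^2r_i(x_j)^2$. This proves the first claim. The second follows from $u_j/2\le s_j\le2u_j$ and $1/2<a\le b<2$. The third follows from the second and $|r(x_j)-r(x_{j-1})|\le Ch_j$.
\end{proof}

The next lemma is the place where hysteresis is used.

\begin{lemma}\label{switch-lemma}
Assume that the steps $j_0,\ldots,T$ are balanced. If $j'<j$ are consecutive switches of coordinate $i$ in $(j_0,T]$, then
\[
\omega_{j,i}\le C\big(L\Vert x_j-x_{j'}\Vert+h_{j'}\big).
\]
\end{lemma}

\begin{proof}
We omit the index $i$ and let $s=s_{j'}=s_{j-1}$. By Proposition~\ref{lazy-prop}, one of $u_{j'-1},u_{j'}$ is at most $s$ and the other is at least $s$. Also, either $u_j>2s$ or $u_j<s/2$. Put $t=s$ in the first case and $t=s/2$ in the second. In both cases there are $l,l'\in\{j'-1,j',j\}$ with $u_l\le t$ and $u_{l'}\ge2t$. By Lemma~\ref{track-lemma},
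\[
r(x_{l'})-r(x_l)\ge\Big(\frac2b-\frac1a\Big)t-Ch_{j'}\ge\frac{2a-b}{4}\,s-Ch_{j'} .
\]
The left side is at most $L\Vert x_j-x_{j'}\Vert+Ch_{j'}$. The claim follows, since $\omega_j\le C\omega_{j-1}\le C(s+h_{j'})$.
\end{proof}

Let $\chi_j\in\{0,1\}^d$ indicate the coordinates that switch at step $j$. A primed sum runs over $j_0<j\le T$ and over all coordinates. Define
\[
P=\Sum\frac{\eta_j\mu_j^2}{\omega_j},\qquad E=\Sum\frac{\eta_jh_j^2}{\omega_j},\qquad W=\Sum\eta_j\omega_j\chi_j .
\]
They measure the progress, the discretization error, and the cost of the switches.

\begin{lemma}\label{cost-lemma}
Assume that the steps $j_0,\ldots,T$ are balanced. Let $z_j$, for $j_0<j\le T+1$, satisfy $\Vert z_j-x_j\Vert\le C\eta_j$. Let $Z=\sum_{j_0<j\le T}h_j\Vert z_{j+1}-z_j\Vert$. Then $W\le C(A+E+Z)$.
\end{lemma}

\begin{proof}
Fix a coordinate. At its first switch $j>j_0$, Lemmas~\ref{step-lemma} and~\ref{track-lemma} give $\omega_j\le C\omega_{j-1}\le C\omega_{j_0}\le C(R+L\eta)$. So this switch contributes at most $CA$. For a later switch $j$ with predecessor $j'$, Lemma~\ref{switch-lemma} and the monotonicity of the step sizes give
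\[
\eta_j\omega_j\le C\eta_j\big(L\Vert z_j-z_{j'}\Vert+h_{j'}\big)\le C\sum_{l=j'}^{j-1}h_l\Vert z_{l+1}-z_l\Vert+C\eta_{j'}h_{j'} .
\]
The intervals $[j',j)$ of one coordinate are disjoint. Therefore,
\[
W\le C\Big(A+Z+\Sum\eta_jh_j\chi_j\Big)\le C\big(A+Z+\sqrt{WE}\big)\le C(A+Z+E)+\frac W2 .\qedhere
\]
\end{proof}

In the next lemma the gradient noise has a telescoping part, a small part $e_j$, and a remainder $\zeta_j$. The remainder will be zero for shuffled orders.

\begin{lemma}\label{descent-lemma}
Assume that the steps $j_0,\ldots,T$ are balanced, and that for $j_0<j\le T$,
\[
g_j=\mu_j+N_j-N_{j-1}+e_j+\zeta_j,\qquad|e_j|\le Ch_j,\qquad|\zeta_j|\le Cr(x_j),
\]
where $|N_j|\le Cr(x_j)$ for $j_0\le j\le T$. Let
\[
M=\Sum\frac{\eta_j\mu_j\zeta_j}{\omega_{j-1}},\qquad U=\Sum\frac{\eta_jh_j|\zeta_j|}{\omega_{j-1}} .
\]
Then we have
\begin{enumerate}
\item $P\le4\Delta+C(A+E+U)-4M$,
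\item $\sum_{j=1}^T\eta_j\Phi(x_j)\le C(P+E+A)$.
\end{enumerate}
Both also hold if $T\le j_0$, without any assumption.
\end{lemma}

\begin{proof}
(i) We may assume $T>j_0$. Let $p_j=N_j-\frac\beta{1-\beta}m_j$. Since $m_j=g_j-\frac\beta{1-\beta}(m_j-m_{j-1})$, we have
\begin{equation}\label{m-eqn}
m_j=\mu_j+p_j-p_{j-1}+e_j+\zeta_j .
\end{equation}
By Lemmas~\ref{step-lemma} and~\ref{track-lemma}, $|p_j|\le C\omega_j$. Define
\[
z_{j+1}=x_{j+1}+\frac{\eta_jp_j}{\omega_j}\quad(j_0\le j\le T),\qquad y_j=\frac{z_j-z_{j+1}}{\eta_j}\quad(j_0<j\le T).
\]
Then $\Vert z_j-x_j\Vert\le C\eta_j$ and $\Vert y_j\Vert\le C$. Eliminating $p_j$ by (\ref{m-eqn}) gives
\begin{equation}\label{y-eqn}
y_j=\frac{\mu_j}{\omega_j}+\frac{\zeta_j}{\omega_{j-1}}+w_j,
\end{equation}
where
\[
w_j=\frac{m_j}{s_j}\cdot\frac{h_j}{\omega_j}+\frac{e_j}{\omega_j}
+\frac{p_{j-1}}{\omega_{j-1}}\Big(\frac{\eta_{j-1}}{\eta_j}-1\Big)
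+\frac{p_{j-1}-\zeta_j}{\omega_{j-1}}\Big(1-\frac{\omega_{j-1}}{\omega_j}\Big).
\]
We have $0\le\eta_{j-1}/\eta_j-1\le2\alpha/j$. In a coordinate that does not switch, $|1-\omega_{j-1}/\omega_j|=(h_{j-1}-h_j)/\omega_j\le h_j/\omega_j$. In a coordinate that switches, it is at most $C$. Hence
\[
|w_j|\le C\Big(\frac{h_j}{\omega_j}+\chi_j+\frac\alpha j\Big).
\]
Let $V=\sum'\eta_j\omega_jw_j^2$. Since $\omega_j\le C(R+jL\eta)$, we have
\[
\Sum\eta_j\omega_j\frac{\alpha^2}{j^2}\le C\alpha^2\sum_{j\le T}\big(\eta Rj^{-2}+L\eta^2j^{-1-\alpha}\big)\le CA .
\]
Here we used $\alpha^2\sum_{j\le T}j^{-1-\alpha}\le\alpha^2+\alpha$. With Lemma~\ref{cost-lemma}, this gives
\[
V\le C(E+W+A)\le C(A+E+Z).
\]
On the other hand, (\ref{y-eqn}) and the Cauchy--Schwarz inequality give
\[
Z\le\Sum\eta_jh_j|y_j|\le\sqrt{EP}+U+\sqrt{EV}.
\]
Combining these two bounds and using $C\sqrt{EV}\le V/2+C^2E/2$, we obtain
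\begin{equation}\label{VZ-ineqn}
V+Z\le C\big(A+E+U+\sqrt{EP}\big).
\end{equation}

By Lemma~\ref{smooth-lemma}, $\Vert\nabla F(z_j)-\mu_j\Vert\le Ch_j$, and $\Vert y_j\Vert\le C$,
\[
F(z_{j+1})\le F(z_j)-\eta_j\langle\mu_j,y_j\rangle+C\eta_jh_j\Vert y_j\Vert .
\]
Also $\Vert z_{j_0+1}-x_1\Vert\le C\eta$, so $F(z_{j_0+1})-F^*\le\Delta+CA$. We sum over $j$ and use (\ref{y-eqn}) and (\ref{VZ-ineqn}):
\begin{align*}
P+M&\le\Delta+CA+\sqrt{PV}+CZ\\
&\le\Delta+\frac P2+C\big(A+E+U+\sqrt{EP}\big)\\
&\le\Delta+\frac{3P}4+C(A+E+U).
\end{align*}

(ii) For real numbers with $|\mu|\le r$ and $r,h>0$, we have $\mu^2/r\le2(\mu^2+h^2)/(r+h)$. This is clear if $r\ge h$, and otherwise $\mu^2/r\le h\le2h^2/(r+h)$. By Lemma~\ref{track-lemma}, the terms with $j>j_0$ therefore add up to at most $C(P+E)$. For $j\le j_0$, we use $\Phi(x_j)\le\sum_ir_i(x_j)\le C(R+L\eta)$.
\end{proof}

\section{Convergence in Shuffled and Stochastic Models}

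The main theorem needs no variance assumption and no upper bound on $\eta$.

\begin{theorem}\label{main-thm}
Suppose that the order is shuffled and (\ref{kappa-ineqn}) holds. Then for every $T$, Lazy-Adam satisfies
\[
\sum_{j=1}^T\eta_j\Phi(x_j)\le C\Big(\Delta+\eta R+L\eta^2+\sum_{j=1}^T\frac{L^2\eta_j^3}{\sqrt\epsilon+L\eta_j}\Big),
\]
where $C$ depends only on $n,d,\beta,\theta$.
\end{theorem}

\begin{proof}
Take $a,b,j_0$ from Lemma~\ref{balance-lemma}. Let
\[
Q_j(x)=\sum_{l=1}^j\big(\nabla f_{\xi_l}(x)-\nabla F(x)\big).
\]
Each complete epoch contributes zero. So $|Q_j(x)|\le2n\,r(x)$, and $Q_j$ is $2nL$-Lipschitz. We have $g_j-\mu_j=Q_j(x_j)-Q_{j-1}(x_j)$. Thus Lemma~\ref{descent-lemma} applies with
\[
N_j=Q_j(x_j),\qquad e_j=Q_{j-1}(x_{j-1})-Q_{j-1}(x_j),\qquad\zeta_j=0 .
\]
Here $M=U=0$, and we bound $E$ by using $\omega_j\ge(\sqrt\epsilon+L\eta_j)/2$.
\end{proof}

\begin{corollary}\label{main-cor}
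Suppose in addition that $F$ has affine variance. Fix the problem, $x_1$, $\beta$ and $\theta$.
\begin{enumerate}
\item If $\epsilon$ is fixed, $\alpha=0$ and $\eta=\Theta(T^{-1/3})$, then $\min_{j\le T}\Vert\nabla F(x_j)\Vert^2=O(T^{-2/3})$.
\item If $\alpha=0$ and $\eta=\Theta(T^{-1/2})$, then $\min_{j\le T}\Vert\nabla F(x_j)\Vert^2=O(T^{-1/2})$, uniformly in $\epsilon\in(0,1]$.
\item If $1/3<\alpha\le1$, then $\nabla F(x_j)\to0$ for all $\eta,\epsilon>0$. If moreover $x_j$ converges, as it does when $F$ is strongly convex, then $s_j$ is eventually constant.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $G_j=\Vert\nabla F(x_j)\Vert$. By Definition~\ref{variance-def},
\begin{equation}\label{Phi-ineqn}
\Phi(x_j)\ge\frac{G_j^2}{\sqrt\epsilon+\sigma_0+(1+\sigma_1)G_j}.
\end{equation}
The right side increases with $G_j$. Hence
\begin{equation}\label{min-ineqn}
\min_{j\le T}G_j^2\le\big(\sqrt\epsilon+\sigma_0+(1+\sigma_1)G_1\big)\min_{j\le T}\Phi(x_j).
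\end{equation}
For $\alpha=0$, the last sum in Theorem~\ref{main-thm} is at most $T\min\{L^2\eta^3/\sqrt\epsilon,\ L\eta^2\}$. Dividing by $\eta T$ gives (i) and (ii).

For $\alpha>1/3$, the theorem gives $\sum_j\eta_j\Phi(x_j)<\infty$. Fix $\delta>0$. By (\ref{Phi-ineqn}), the sum of the $\eta_j$ with $G_j\ge\delta$ is finite. Since $\sum_j\eta_j=\infty$, we have $G_j<\delta$ infinitely often. Since $|G_{j+1}-G_j|\le CL\eta_j$, each passage from above $2\delta$ to below $\delta$ adds at least $\delta/(CL)$ to that finite sum. So $\limsup G_j\le2\delta$.

If $x_j$ converges, the right side in Lemma~\ref{switch-lemma} tends to zero as $j'\to\infty$. The left side is at least $\sqrt\epsilon/2$, so there are only finitely many switches.
\end{proof}

In the last case, Lazy-Adam ends up with a static denominator whose exponents it has found by itself. We now turn to independent sampling.

\begin{theorem}\label{iid-thm}
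Suppose that the $\xi_j$ are independent and uniform, $n(1-\theta)\le1/4$, and $\alpha=0$. There is an event $\mathcal G$ of probability at least $1-2nT\exp\big(-\frac1{76n(1-\theta)}\big)$ such that Lazy-Adam satisfies
\[
\Expect\Big(\mathbf 1_{\mathcal G}\cdot\frac1T\sum_{j=1}^T\Phi(x_j)\Big)\le C\Big(\frac\Delta{\eta T}+\frac RT+L\eta\Big).
\]
The constant $C$ is polynomial in $n$, $d$, $1/(1-\theta)$ and $1/(1-\beta^2/\theta)$.
\end{theorem}

\begin{proof}
Let $j_0=\lceil2/(1-\theta)\rceil$, $a^2=1/2$ and $b^2=19/12$. Call step $j$ \emph{good} if $c_{j,k}\in[2/3,4/3]$ for all $k$. Let $\mathcal G$ be the event that the steps $j_0,\ldots,T$ are all good.

The number $c_{j,k}$ is a sum of independent variables in $[0,n(1-\theta)]$, and its variance is at most $n(1-\theta)$. For $j\ge j_0$, its mean is $1-\theta^j\in[5/6,1]$. By Bernstein's inequality, it deviates from its mean by $1/6$ or more with probability at most $2\exp(-1/(76n(1-\theta)))$. A union bound gives the probability of $\mathcal G$.

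Since $c_{j+1,k}=\theta c_{j,k}+n(1-\theta)\mathbf 1_{\{\xi_{j+1}=k\}}$, a good step and its successor are both balanced. Let $T'$ be the minimum of $T$ and the first step $j\ge j_0$ that is not good. Apply Lemma~\ref{descent-lemma} with $T'$ in place of $T$, with $N_j=e_j=0$, and with $\zeta_j=g_j-\mu_j$.

The event $\{T'\ge j\}$ and the vectors $\mu_j,\omega_{j-1}$ are determined by $\xi_1,\ldots,\xi_{j-1}$. Hence $\Expect M=0$. Also $E+U\le CTL\eta^2$. Part (i) gives $\Expect P\le C(\Delta+\eta R+TL\eta^2)$. On $\mathcal G$ we have $T'=T$, and part (ii) completes the proof.
\end{proof}

\begin{corollary}\label{iid-cor}
Suppose in addition that $F$ has affine variance. Fix the problem, $x_1$, $\beta$ and $\epsilon$. Let $1/(1-\theta)=76n\ln(2nT^2)$ and $\eta=\Theta(T^{-1/2})$. Then $\Expect\min_{j\le T}\Vert\nabla F(x_j)\Vert^2\le T^{-1/2}(\log T)^{O(1)}$ for large $T$.
\end{corollary}

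\begin{proof}
On $\mathcal G$, use (\ref{min-ineqn}) and Theorem~\ref{iid-thm}. The complement of $\mathcal G$ has probability at most $1/T$, and there the minimum is at most $\Vert\nabla F(x_1)\Vert^2$.
\end{proof}

\section{Counterexamples: Lazy-Adam vs.\ Other Denominators}

All examples are least-squares problems in one variable:
\begin{equation}\label{ls-eqn}
f_k(x)=\frac12(x+\nu_k)^2,\qquad F'(x)=x+\bar\nu,\qquad\bar\nu=\frac1n\sum_k\nu_k>0 .
\end{equation}
They are strongly convex and have affine variance with $\sigma_1=0$. We start at $x_1>0$ and show that the iterates cannot get past a barrier at $0$, although the minimizer is $-\bar\nu$. In this section, constants may depend on the problem and on $\beta,\theta,\epsilon$, but not on $\eta$ or $\alpha$.

\subsection{A Barrier Lemma and the Floor of Adam}

For the cyclic order, let $m_k^*,v_k^*$ ($1\le k\le n$) be the periodic solutions of the two moment recursions with the inputs $g=\nu_k$. These are the limiting moments when $x$ is held at $0$.

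\begin{lemma}\label{barrier-lemma}
Consider (\ref{ls-eqn}) in the cyclic order, with denominators $s_j\ge u_j/2$. Assume that for some $\gamma>0$, every epoch whose moments are within $\gamma$ of $m_k^*,v_k^*$ has $\sum m_j/s_j\le-\gamma$, where the sum is over that epoch. Then for every $x_1>0$ there is $\eta_0>0$ such that $F'(x_j)\ge\bar\nu/2$ for all $j$, all $\eta\le\eta_0$ and all $\alpha\in[0,1]$.
\end{lemma}

\begin{proof}
Let $\eta\le1$. By Lemma~\ref{step-lemma}, the iterate moves by at most $K\eta$ during an epoch, for a constant $K$. Suppose that an epoch starts at step $j$ with $|x_j|\le K\eta$. Then $|x_l|\le C\eta(1+|j-l|)$ for all $l$. Since $\beta<\sqrt\theta$, the moments in this epoch are within $C(\eta+\theta^{j/2})$ of $m_k^*,v_k^*$. Its step sizes are $\eta_j(1+O(1/j))$. So there is a constant $J$ such that, for $j\ge J$ and small $\eta$,
\[
x_{j+n}-x_j\ge\eta_j(\gamma-C/j)>0 .
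\]
For small $\eta$, we also have $x_j>0$ for $j\le J+n$. By induction, every epoch starts at a point $x\ge-K\eta$. Thus $x_j\ge-2K\eta\ge-\bar\nu/2$ for all $j$.
\end{proof}

The floor of Adam is known. For comparison, we derive it from the period-three example of~\cite{RKK,HM}.

\begin{proposition}\label{adam-prop}
For all $\beta,\theta,\epsilon$ there is a problem (\ref{ls-eqn}) with $n=3$ on which cyclic Adam ($s_j=u_j$) satisfies the conclusion of Lemma~\ref{barrier-lemma}.
\end{proposition}

\begin{proof}
Let $(\nu_1,\nu_2,\nu_3)=(2,-1,-1)+\bar\nu$. At $\bar\nu=0$, the sequence $m_k^*$ is nonincreasing, is not constant, and has sum zero. The sequence $v_k^*$ is strictly decreasing. By Chebyshev's sum inequality, $\sum_km_k^*/\sqrt{v_k^*+\epsilon}<0$. By continuity, Lemma~\ref{barrier-lemma} applies for a small $\bar\nu>0$.
\end{proof}

On the same problem, Lazy-Adam converges to the minimizer whenever $\theta>1/2$ and $\alpha>1/3$.

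\subsection{The Rules $S_F$ and $S_C$}

Let $\tau=2$ for $S=S_F$, and $\tau=1$ for $S=S_C$. In both cases $S=1$ on $[\tau/4,\tau)$ and $S=2$ on $[\tau,4\tau)$. A small oscillation of $v_j+\epsilon$ around $\tau$ therefore changes the weight of a sample by a factor $2$.

\begin{theorem}\label{wall-thm}
Let $S\in\{S_F,S_C\}$, $\beta\in[0,1)$ and $\epsilon\in(0,1/2]$. There is a problem (\ref{ls-eqn}) with $n=2$ and $|\nu_k|\le2$ that has the following property. For every $\theta\in(\beta^2,1)$ and $x_1>0$, there are $\eta_0,c>0$ such that for all $\eta\le\eta_0$, $\alpha\in[0,1]$ and $T$, Rounded-Adam satisfies
\[
\min_{j\le T}F'(x_j)\ge\frac{1-\beta}{24}
\]
\begin{enumerate}
\item always, for the cyclic order, and
\item with probability at least $1-\sum_{j\le T}e^{-c/\eta_j}$, for random reshuffling.
\end{enumerate}
\end{theorem}

For $\alpha>0$, the sum in (ii) tends to $0$ with $\eta$, uniformly in $T$.

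\begin{proof}
Let $\nu_1=\bar\nu+\sigma$ and $\nu_2=\bar\nu-\sigma$, where $\sigma>0$ and $\bar\nu$ are defined by
\[
\bar\nu=\frac{(1-\beta)\sigma}8,\qquad\bar\nu^2+\sigma^2+\epsilon=\tau .
\]
Then $0.7\le\sigma\le\sqrt2$. So $\bar\nu/2\ge(1-\beta)/24$. Also $2\bar\nu\sigma\le\tau/4$.

(i) The periodic moments are $m^*=\bar\nu\pm\sigma\frac{1-\beta}{1+\beta}$ and $v^*+\epsilon=\tau\pm2\bar\nu\sigma\frac{1-\theta}{1+\theta}$, with the plus sign for $k=1$. Near these values the two denominators are $2$ and $1$. We have
\[
\frac{m_1^*}2+m_2^*=\frac{3\bar\nu}2-\frac\sigma2\cdot\frac{1-\beta}{1+\beta}\le-\frac{\bar\nu}2 .
\]
So Lemma~\ref{barrier-lemma} applies.

(ii) Write $g_j=x_j+\bar\nu+\sigma\delta_j$. The signs $\delta_{2e}=-\delta_{2e-1}$ are independent and uniform. We first compute the drift when $x$ is held at $0$. For a two-sided sequence of such signs, let $H_j(\lambda)=(1-\lambda)\sum_{l\ge0}\lambda^l\delta_{j-l}$. The stationary values of $m_j$ and $v_j+\epsilon$ are
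\begin{equation}\label{stationary-eqn}
\bar\nu+\sigma H_j(\beta)\qquad\text{and}\qquad\tau+2\bar\nu\sigma H_j(\theta).
\end{equation}
We have
\[
H_{2e}(\lambda)=(1-\lambda)^2\sum_{k\ge0}\lambda^{2k}\delta_{2e-2k},\qquad H_{2e+1}(\lambda)=(1-\lambda)\delta_{2e+1}+\lambda H_{2e}(\lambda).
\]
Since $|H_{2e}(\theta)|\le\frac{1-\theta}{1+\theta}$, the sign of $H_{2e+1}(\theta)$ is $\delta_{2e+1}$. By a theorem of L\'evy~\cite{Levy}, a convergent infinite series of independent uniform signs with nonzero coefficients has no atoms. So $H_j(\theta)\ne0$ almost surely for every $j$, and the stationary value of $m_j/s_j$ is
\[
D_j=\big(\bar\nu+\sigma H_j(\beta)\big)\,\frac{3-\sgn H_j(\theta)}4 .
\]
By symmetry, $H_j(\beta)$ and $\sgn H_j(\theta)$ have mean zero. The mean of their product is $1-\beta$ for odd $j$. It is nonnegative for even $j$, because $\sgn H_{2e}(\theta)$ is nondecreasing in each $\delta_{2e-2k}$. Therefore,
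\begin{equation}\label{drift-ineqn}
\Expect(D_1+D_2)\le\frac{3\bar\nu}2-\frac{(1-\beta)\sigma}4=-\frac{\bar\nu}2 .
\end{equation}

Next, cut the run into blocks of $2K$ steps. Let $\gamma\le\bar\nu/4$ and $K\eta\le1$. Suppose that a block starts at step $j$ with $|x_j|\le\gamma$, and condition on the past. Extend the signs of this block to the left by an independent copy of the sign process. At the $l$-th step of the block, the true moments differ from the values (\ref{stationary-eqn}) of the extended sequence by at most
\[
\iota_l=C(\gamma+K\eta+\theta^{l/2}),
\]
where $C$ does not depend on $\gamma$ or $K$. The two denominators agree unless $2\bar\nu\sigma|H_{j+l-1}(\theta)|\le\iota_l$. Both $m/s$ and $D$ are bounded. So the conditional mean of $|m/s-D|$ at this step is at most $\psi(\iota_l)$, for a fixed nondecreasing function $\psi$ with $\psi(\iota)\to0$ as $\iota\to0$.

Choose $\gamma$ small, then $K$ large, and then $\eta_0$ small, so that $\sum_{l\le2K}\psi(\iota_l)\le K\bar\nu/8$. Replacing the step sizes of the block by $\eta_j$ changes its displacement by at most $CK^2\eta_j/j$. By (\ref{drift-ineqn}), there is a constant $J$ such that for $j\ge J$ and $|x_j|\le\gamma$,
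\[
\Expect(x_{j+2K}-x_j\mid\text{past})\ge\frac{K\bar\nu\eta_j}4,\qquad|x_{j+2K}-x_j|\le CK\eta_j .
\]
By Hoeffding's lemma, there is $c_1>0$ such that in this situation
\begin{equation}\label{super-ineqn}
\Expect\big(e^{-\lambda(x_{j+2K}-x_j)}\mid\text{past}\big)\le1\qquad\text{for }0\le\lambda\le c_1/\eta_j .
\end{equation}

Decrease $\eta_0$ so that $x_j>0$ for $j\le J+2K$, and so that the iterate moves by at most $\gamma$ during a block. Suppose that the iterate falls below $-2\gamma$ by step $T$. Then there is a block start $j\in[J,T]$ with $x_j\in[0,\gamma]$, after which the sequence of iterates at block starts leaves $[-\gamma,\gamma]$ at the lower end.

Fix such an index $j$. The step sizes do not increase. So by (\ref{super-ineqn}), the values of $e^{-c_1x/\eta_j}$ at the block starts from $j$ on, stopped at the exit, form a supermartingale. An exit at the lower end thus has probability at most $e^{-c_1\gamma/\eta_j}$. A union bound over $j$ proves (ii), since $2\gamma\le\bar\nu/2$.
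\end{proof}

\subsection{Optimality of the Constant $1/4$}

The last theorem covers all admissible rules, including those that are randomized or know the problem.

\begin{theorem}\label{sharp-thm}
Fix $q\in(0,1/4)$, $\beta\in[0,1)$ and $\epsilon>0$. Let $n$ be large enough and $\theta^n=q$. Then there is a problem (\ref{ls-eqn}) on which every admissible rule, in the cyclic order, satisfies the conclusion of Lemma~\ref{barrier-lemma}.
\end{theorem}

\begin{proof}
Define $t_0\in(0,1)$ by $q^{t_0}=1/4$, and let $t=(1-t_0)/4$. Let $\Lambda$ be a power of two with $\Lambda^2\ge n\epsilon$. Define $B>0$ and the problem by
\[
B^2=4q^{-t}\Lambda^2\,\frac{1-q}{1-\theta},\qquad\nu_k=B\Big(\mathbf 1_{\{k=1\}}-\frac{1-t}n\Big).
\]
Then $\bar\nu=tB/n>0$ and $B^2=\Theta(n\Lambda^2)$. In this proof, the implied constants depend only on $q$ and $\beta$. The periodic moments are
\[
m_k^*=\nu_2+B\,\frac{(1-\beta)\beta^{k-1}}{1-\beta^n},\qquad v_k^*=\nu_2^2+(\nu_1^2-\nu_2^2)\,\frac{(1-\theta)\theta^{k-1}}{1-q}.
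\]
Consider an epoch whose moments are within $\gamma$ of these values, and number its steps by $k=1,\ldots,n$. If $\gamma$ is small enough, depending on $n$, then
\[
\frac{m_k}B=\frac{(1-\beta)\beta^{k-1}}{1-\beta^n}-\frac{1-t}n+O(n^{-2}),\qquad\frac{u_k^2}{\Lambda^2}=4q^{k/n-t}+O(n^{-1}).
\]
The weights $\pi_k=\Lambda/s_k$ are powers of two and are $O(1)$. For a constant $K$, admissibility forces the following.
\begin{itemize}
\item If $k\le tn-K$, then $u_k>2\Lambda$. So $s_k>\Lambda$ and $\pi_k\le1/2$.
\item If $k\ge tn+K$, then $u_k<2\Lambda$. So $s_k<4\Lambda$ and $\pi_k\ge1/2$.
\item If $k\ge(t+t_0)n+K$, then $u_k<\Lambda$. So $s_k<2\Lambda$ and $\pi_k\ge1$.
\end{itemize}
Hence $\frac1n\sum_k\pi_k\ge t_0/2+(1-t-t_0)-o(1)=1/2+t-o(1)$. The geometric weights $(1-\beta)\beta^{k-1}/(1-\beta^n)$ have total mass $1$, and all but $o(1)$ of it lies on $k\le tn-K$. Since $t\le1/4$,
\[
\frac\Lambda B\sum_{k=1}^n\frac{m_k}{s_k}\le\frac12-(1-t)\Big(\frac12+t\Big)+o(1)\le-\frac t4+o(1).
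\]
For large $n$, Lemma~\ref{barrier-lemma} applies with a small enough $\gamma$.
\end{proof}

\subsection{Summary}

Consider shuffled sums with $n(1-\theta)\le1/2$ and small, decreasing steps. The rules $S_F$ and $S_C$ can leave an error that is independent of $\theta$. Adam can leave an error that shrinks as $\theta\to1$. Lazy-Adam leaves no error. For the cyclic order, it also works with the shortest memory that any admissible rule can have, which is asymptotically $n/\ln4$.

We have not optimized the dependence of $C$ on $n$ and $d$, and we do not claim that (\ref{kappa-ineqn}) is sharp for noncyclic orders. The results assume that the moments and iterates are computed exactly and that there is no weight decay.

\end{document}
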